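\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem*{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\G}{\bm G}
\newcommand{\HH}{\bm H}
\newcommand{\R}{\bm R}
\newcommand{\one}{\mathbf 1}
\newcommand{\err}{\operatorname{err}}

\title{Optimal Polynomial-Time Recovery of Many Communities\\ Grown with Many Edges per Arrival}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a network on $n$ nodes made of $K$ equal communities. Each is grown by affine preferential or uniform attachment with $m$ edges per arrival, and all are hidden under Erd\H{o}s--R\'enyi noise. Arrival times are not observed. We assume that $K$ and $m$ tend to infinity, possibly very slowly, that $m=n^{o(1)}$, that the communities have polynomial size, and that a node has $O(m)$ expected noise edges into each community. In this regime, recovery is governed by an explicit decreasing function $I(x)$ of the relative arrival time $x$. If $I(x)\le(1-\delta)\log K$, no estimator correctly labels a positive fraction of the nodes that arrive after time $x$. If $I(x)\ge(1+\delta)\log K$, a polynomial-time algorithm that knows the model parameters correctly labels almost all nodes that arrive before time $x$. When $m$ and the noise degree per community are both proportional to $\log K$, this gives the exact limit of the optimal misclustering rate and shows that it is attained in polynomial time. The stochastic block model with the same edge densities then lies below its Kesten--Stigum threshold by a factor of order $K/\log K$. Thus the statistical--computational gap conjectured for that static model is absent from the growing one.
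\end{abstract}

\section{Introduction}

In the stochastic block model (SBM) with many communities, the main obstacle to recovery is believed to be computational. When the densities within and between $K$ communities differ by a constant factor, exhaustive search finds the communities at a signal-to-noise ratio of order $(\log K)/K$ \cite{BMNN,AS}. For $K\ll\sqrt n$, efficient algorithms are conjectured to need a ratio of at least one, the Kesten--Stigum threshold \cite{DKMZ,CMSW}.

Wang and Xu \cite{WX} argue that a static model overlooks information left behind by the growth of a network. In their planted forest model, each community is a preferential attachment tree, and Erd\H{o}s--R\'enyi noise is added on top. For a bounded number of communities, they recover the labels of certain vanishing fractions of central nodes. They also prove, for two communities, that consistent recovery of all labels fails once the noise has constant average degree. They set aside communities with several edges per arrival, and they pose communities of size $o(n)$ as an open problem. Their work raises a basic question: can growth make community detection feasible where the static problem appears to be intractable?

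We show that it can. We study their model with $K\to\infty$ equal communities of polynomial size and $m\to\infty$ edges per arrival, where $m=n^{o(1)}$ and each node has $O(m)$ expected noise edges into each community. The noise edges may therefore outnumber the signal edges by a factor of order $K$. Our results do not cover the tree case $m=1$.

The first result is an information-theoretic limit. Let $I(x)$ measure the evidence carried by the edges from a node of relative arrival time $x$ to the older members of its community. If $I(x)\le(1-\delta)\log K$, then every estimator mislabels almost all later nodes (Theorem~\ref{thm:lower}).

The second result is a matching algorithm. If $I(x)\ge(1+\delta)\log K$, then almost all earlier nodes can be labelled in polynomial time, with no arrival times or seed labels given (Theorem~\ref{thm:upper}). When $m$ and the noise degree per community are proportional to $\log K$, the two results determine the limit of the optimal misclustering rate, and the algorithm attains it (Theorem~\ref{thm:main}). This holds for every affine attachment rule, and also for uniform attachment, which has no large hubs.

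The reason is that a growing community contains a smaller and denser copy of itself at every scale. Its first $t$ nodes span about $mt$ signal edges, while the number of noise edges among them is quadratic in $t$. The smallest copies can be found directly, and each copy provides a starting point for a slightly larger one. We prove that this process continues until the point where the remaining labels cannot be recovered by any method.

Section~\ref{sec:model} defines the model and states the impossibility result. Section~\ref{sec:alg} describes the algorithm and Section~\ref{sec:theory} gives its guarantees. Complete proofs are in the supplementary material.

\subsection{Literature Review}

The closest work is \cite{WX}, which builds on the model and Bayesian method of Crane and Xu \cite{CX}. We take from \cite{WX} the plan of finding an anchor in each community and then extending it, but both of our stages are different. Devroye, Lugosi and Maitra \cite{DLM} locate the root of a single noisy uniform attachment tree. Hajek and Sankagiri \cite{HS} and Ben-Hamou and Velona \cite{BV} study growth with label-dependent attachment and a bounded number of labels.

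For the SBM, the computational threshold was predicted in \cite{DKMZ}. Chin, Mossel, Sohn and Wein \cite{CMSW} support the prediction by low-degree lower bounds for $K\le n^{1/2-\epsilon}$. Recovery can become easier when degrees are informative about labels \cite{ZMN}. In our model all communities have the same law, so the degree of a node says nothing about its label.

Several ideas used here come from elsewhere. A decoding wave that starts from an easy seed and reaches the statistical limit underlies spatial coupling \cite{KRU,BDM} and power allocation for superposition codes \cite{JB}. In those works the inhomogeneity is designed, whereas here it is produced by attachment. Our second stage resembles the truncated power method \cite{YZ}, and its analysis exposes edges as in bootstrap percolation \cite{JLTV}. The comparison of a divergence with $\log K$ parallels the threshold for one hidden community \cite{HWX}, and recovery in layers of decreasing density appears for planted subgraphs in \cite{LPRZ}. The lower bound uses a truncated second moment, as in work on all-or-nothing transitions \cite{NZ}.

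\section{Model and Problem Formulation}\label{sec:model}

\subsection{Notation}

We write $[t]=\{1,\dots,t\}$ and identify a graph with its adjacency matrix. Logarithms are natural. Limits are taken along sequences of parameters with $n\to\infty$. The attachment parameter $\alpha\in(-1,\infty]$ is fixed, and
\[
\gamma=\frac1{2+\alpha}\in[0,1),\qquad g(z)=(1-\gamma)z^{-\gamma},\qquad h(y)=(1+y)\log(1+y)-y .
\]
The function $g$ is a probability density on $(0,1]$. Integrals without limits are over this interval.

\subsection{Planted Growth Model}

\begin{definition}
The \emph{attachment graph} $\HH$ on $[N]$ starts from a clique on $[m+1]$. Each node $v=m+2,\dots,N$ then makes $m$ successive \emph{draws} from $[v-1]$, without replacement, and is joined to the nodes drawn. A draw selects $u$ with probability proportional to $\deg_{v-1}(u)+m\alpha$, where $\deg_{v-1}$ is the degree before $v$ arrives. For $\alpha=\infty$ the draws are uniform. The earlier neighbours of a node are its \emph{parents}.
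\end{definition}

For $m=1$ this is the tree used in \cite{WX}. For $\alpha=0$ it is a version of the Barab\'asi--Albert graph \cite{BA}.

\begin{definition}
Let $n=KN$ and let $v\mapsto(\ell(v),\tau(v))$ be a uniformly random bijection from $[n]$ to $[K]\times[N]$. We call $\ell(v)$ the label of $v$ and $\tau(v)$ its arrival time. On each community $V^k=\ell^{-1}(k)$, place an independent attachment graph in the order given by $\tau$. Its edges are the \emph{signal} edges. The observed graph $\G$ is the union of these $K$ graphs and an independent Erd\H{o}s--R\'enyi graph $\R$ on $[n]$ with edge probability $\theta$. We put $\lambda=N\theta$.
\end{definition}

A typical node has about $2m$ signal edges on average, and about $K\lambda$ noise edges.

\begin{assumption}\label{as:size}
We have $K\to\infty$, $m\to\infty$, $m=n^{o(1)}$, and $N\ge n^{\epsilon_0}$ for a constant $\epsilon_0>0$.
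\end{assumption}

\begin{assumption}\label{as:noise}
We have $0<\lambda\le C_0m$ for a constant $C_0$.
\end{assumption}

Assumption~\ref{as:noise} says that the edge density inside a community exceeds the background density by at least a constant factor.

\subsection{Community Detection Problem}

An estimator is a map $\hat\ell:[n]\to[K]$ computed from $\G$ and the parameters $(K,m,\alpha,\theta)$. Its error on a set $A$ and its misclustering rate are
\[
d_A(\hat\ell,\ell)=\min_{\sigma\in S_K}\bigl|\{v\in A:\hat\ell(v)\ne\sigma(\ell(v))\}\bigr|,\qquad
\mathcal R(\hat\ell)=\frac1n\,\E\,d_{[n]}(\hat\ell,\ell),
\]
where $S_K$ is the set of permutations of $[K]$. For $x\in(0,1]$ define
\begin{equation}\label{eq:I}
I(x)=x\lambda\int h\Bigl(\frac{m\,g(z)}{x\lambda}\Bigr)\,dz .
\end{equation}
This function is continuous and strictly decreasing, and it tends to infinity as $x\to0$.

To interpret \eqref{eq:I}, take a node that arrives at time $xN$, and divide the arrival times of its older neighbours by $xN$. In its own community, these points roughly form a Poisson process of intensity $x\lambda+mg(z)$. In any other community the intensity is $x\lambda$. The Kullback--Leibler divergence between the two processes is $I(x)$. This suggests that an oracle who knows all older labels needs $I(x)>\log K$ to choose among $K$ communities using these edges. The node also has edges to its children, but the next theorem shows that they do not move the threshold.

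\begin{theorem}\label{thm:lower}
Suppose Assumptions~\ref{as:size} and~\ref{as:noise} hold. Fix $x,\delta\in(0,1)$ and suppose that $I(x)\le(1-\delta)\log K$ for all large $n$. Then
\[
\sup_{\hat\ell}\ \E\max_{\sigma\in S_K}\bigl|\{v:\tau(v)>xN,\ \hat\ell(v)=\sigma(\ell(v))\}\bigr|=o(n).
\]
This remains true if the estimator is given all arrival times and the labels of all nodes with $\tau(v)\le xN$.
\end{theorem}

\begin{remark}
The proof, in Section~\ref{sec:pflower}, first replaces each attachment graph by a graph with independent edges. It then compares two independent labellings. Their agreement on $q$ late nodes has probability about $K^{-q}$, while after truncation it gains a factor of at most about $e^{qI(x)}$ in the second moment of the likelihood ratio.
\end{remark}

\section{A Two-Stage Algorithm}\label{sec:alg}

The algorithm builds one ordered list per community, in an order that approximates the arrival order. Its tuning parameters are an integer $r\ge2$, a horizon $x\in(0,1)$ and a step size $\eta\in(0,1)$. All choices and ties are resolved by the names of the nodes.

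\subsection{Stage I: Finding the Anchors}

Each node outside the initial clique has $m$ parents in its own community. While a list is short, no outside node has that many edges into it.

\begin{algo}\label{alg:one}
Let $t_0=\lceil\sqrt N\rceil$. Process the $r$-cliques of $\G$ in lexicographic order, as follows.
\begin{enumerate}
\item Start a list with the clique and all its common neighbours. Discard the list if it has more than $N^{1/4}$ entries.
\item Repeatedly append an unlisted node that has at least $m$ listed neighbours. Stop at length $t_0$. Discard the list if no such node exists before then.
\item Keep the completed list as an \emph{anchor} if it is disjoint from all anchors kept so far.
\end{enumerate}
\end{algo}

\subsection{Stage II: Regrowing the Communities}

For longer lists the noise matters, and an edge to an old node is stronger evidence than an edge to a young one. We use log-likelihood weights, with the position in the list standing in for the arrival time:
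\begin{equation}\label{eq:f}
f(z)=\log\Bigl(1+\frac{m\,g(\max\{z,\eta\})}{x\lambda}\Bigr),\qquad 0\le z\le1 .
\end{equation}

\begin{algo}\label{alg:two}
Let $T=\lfloor xN\rfloor$. Extend each anchor separately, by repeating the following round while its list $s_1,\dots,s_t$ has length $t<T$.
\begin{enumerate}
\item For every node $v$ outside this list, compute the score
\[
X(v)=\sum_{i\le t}f(i/t)\,(\G_{s_iv}-\theta).
\]
\item Append the nodes of highest score until the length is $\min\{\lfloor(1+\eta)t\rfloor,T\}$.
\end{enumerate}
Finally, label each node by the index of a list that contains it, and arbitrarily if there is none. If the number of anchors is not $K$, output arbitrary labels.
\end{algo}

The two stages together take $O(n^{r+2})$ arithmetic operations.

\section{Theoretical Analysis}\label{sec:theory}

The results of this section are proved in Section~\ref{sec:pfupper}.

\begin{theorem}\label{thm:upper}
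Suppose Assumptions~\ref{as:size} and~\ref{as:noise} hold. Fix $x,\delta\in(0,1)$ and suppose that $I(x)\ge(1+\delta)\log K$ for all large $n$. There are constants $r=r(\alpha,\epsilon_0)$ and $\eta=\eta(\alpha,C_0,x,\delta)$ such that the output of Algorithms~\ref{alg:one} and~\ref{alg:two} satisfies
\[
\E\,d_{\{v:\,\tau(v)\le xN\}}(\hat\ell,\ell)=o(n).
\]
\end{theorem}

Together with Theorem~\ref{thm:lower}, this gives our main result.

\begin{theorem}\label{thm:main}
Suppose that $K\to\infty$, $N\ge n^{\epsilon_0}$, $m/\log K\to a$ and $\lambda/\log K\to b$, where $\epsilon_0,a,b$ are positive constants. Define
\[
x^*=\sup\Bigl\{x\in(0,1]:\ bx\int h\Bigl(\frac{a\,g(z)}{bx}\Bigr)dz\ge1\Bigr\}.
\]
Then
\[
\inf_{\hat\ell}\mathcal R(\hat\ell)\longrightarrow1-x^*,
\]
where the infimum is over all estimators, with no restriction on computation. Algorithms~\ref{alg:one} and~\ref{alg:two} attain this limit in polynomial time, for a constant $r$ and suitable deterministic sequences $x_n$ and $\eta_n$.
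\end{theorem}

\begin{example}
For uniform attachment, the condition defining $x^*$ reads $(a+bx)\log(1+a/(bx))-a\ge1$. If $a=3$ and $b=8$, the optimal misclustering rate tends to about $0.55$. If $a=b=3$, then $x^*=1$ and recovery is consistent. By Jensen's inequality, $x^*$ is smallest under uniform attachment, so recovery is consistent at $a=b=3$ for every $\alpha$.
\end{example}

\begin{remark}[Comparison with the block model]
The SBM with the same densities has edge probability $\theta$ between communities and $\theta+2m/N$ within them. In the setting of Theorem~\ref{thm:main}, its Kesten--Stigum ratio is asymptotic to
\[
\frac{4m^2}{K\lambda+2m}\sim\frac{4a^2}{b}\cdot\frac{\log K}{K}\longrightarrow0 .
\]
Suppose that $K\le n^{1/2-\epsilon}$. By \cite[Theorem~1.3]{CMSW}, there is $c>0$ such that, in this SBM, every polynomial of degree at most $n^c$ has vanishing correlation with the event that two given nodes share a label. This is the usual evidence that no efficient algorithm labels a positive fraction of the nodes, although it is not a proof. In the growing model we always have $x^*>0$, and $x^*=1$ when $a$ is large enough in terms of $b$.
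\end{remark}

\begin{remark}[Bounded average degree]
Fix $a,b,\epsilon>0$, and take $m=\lceil a\log K\rceil$ and $\lambda=b\log K$. For every sufficiently large \emph{fixed} $K$ and all large $N$, both the optimal rate and the rate of the algorithm, with suitable fixed tuning, are within $\epsilon$ of $1-x^*$. Otherwise there would be counterexamples with $K\to\infty$ and $N\ge K$, contradicting Theorem~\ref{thm:lower} or~\ref{thm:upper}.
\end{remark}

With fewer edges per arrival, the transition is from almost complete recovery to none.

\begin{corollary}\label{cor}
Suppose Assumption~\ref{as:size} holds, $m=o(\log K)$, and $n\theta=mK^{1-\rho/m}$ for a constant $\rho>0$. If $\rho>1$, then Algorithms~\ref{alg:one} and~\ref{alg:two}, suitably tuned, satisfy $\mathcal R(\hat\ell)\to0$. If $\rho<1$, then $\inf_{\hat\ell}\mathcal R(\hat\ell)\to1$.
\end{corollary}

\begin{remark}
The main difficulty in Theorem~\ref{thm:upper} is that mistakes reproduce. A few nodes from a wrong community can attract its hubs, which in turn attract their children. We show that the number of such nodes grows by at most a constant factor per round. Fresh mistakes, on the other hand, become rarer by a factor $e^{-cm}$ for each round that we go back in time. For large $m$, mistakes therefore begin too late to spread.
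\end{remark}

\section{Discussion}

Under Assumptions~\ref{as:size} and~\ref{as:noise}, growth supplies an order in which the labels can be decoded, and decoding in that order reaches the statistical threshold. Several cases remain open. For a fixed small $m$, including the trees of \cite{WX}, the uncertainty about arrival times is no longer negligible in our arguments. When $\lambda/m\to\infty$ and $\alpha\le0$, the integral \eqref{eq:I} is dominated by very old parents, so the truncation in \eqref{eq:f} would need to change. It would also be useful to allow unequal community sizes, and to replace the clique search in Stage~I by a procedure that runs in nearly linear time.

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\Large\bf Supplementary Material}\end{center}

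\noindent Assumptions~\ref{as:size} and~\ref{as:noise} are in force, and $n$ is large. In particular $\theta\le N^{-1+o(1)}$. Constants $C,c>0$ may depend on the fixed parameters, including $\eta$ once it has been chosen. All $o(\cdot)$ terms are deterministic and uniform over the sets, times and communities involved.

An event is \emph{very likely} if it has probability $1-o(1/n)$. A very likely property of one community holds for all $K$ communities with probability $1-o(1)$. Inside one community, we identify nodes with their arrival times.

Put $\beta=(1-\gamma)/2$, $L=m\lceil\log^2n\rceil$ and $L'=L\lceil\log n\rceil$, so that $L'=n^{o(1)}$. Define
\[
\kappa(u,v)=m(1-\gamma)\min\{u,v\}^{-\gamma}\max\{u,v\}^{\gamma-1}.
\]
This kernel is nonincreasing in each argument and equals $(m/v)g(u/v)$ for $u\le v$. Hence
\begin{equation}\label{eq:kappa}
\sum_{u\le t}\kappa(u,v)\le m(t/v)^{1-\gamma}\qquad(t\le v).
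\end{equation}
For an array $Y$, write $Y(A,B)=\sum_{u\in A,v\in B}Y_{uv}$. The attachment probabilities at time $t$ are proportional to the weights
\[
w_t(u)=1-\gamma+\frac{\gamma}{m}\bigl(\deg_t(u)-m\bigr),\qquad u\le t,
\]
which sum to $t-\gamma(m+1)$. Let $w_t(A)$ be the weight of $A\cap[t]$, and let $w_t^*(s)=\max_{|A|\le s}w_t(A)$. The properties of attachment graphs that we need are Lemmas~\ref{lem:heavy}--\ref{lem:mix} in Section~\ref{sec:tech}, whose proofs do not use the other sections.

Given $x$, put $\mu=x\lambda$ and $F=\log(1+m(1-\gamma)/\mu)$. Then
\begin{equation}\label{eq:F}
F\ge F_0:=\log\Bigl(1+\frac{1-\gamma}{C_0}\Bigr),\qquad
F\le\log\Bigl(1+\frac{mg(z)}\mu\Bigr)\le F+\log\frac1z,\qquad
I(x)\ge\frac{mF}2 .
\end{equation}
The last bound follows from Jensen's inequality and the elementary estimates $\frac y2\log(1+y)\le h(y)\le y\log(1+y)$.

\section{Proofs for Section~\ref{sec:model}}\label{sec:pflower}

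Call $v$ \emph{late} if $\tau(v)>xN$, and \emph{early} otherwise. Throughout this section the hypothesis of Theorem~\ref{thm:lower} holds. By \eqref{eq:F}, it implies
\begin{equation}\label{eq:sizes}
mF\le2\log K,\qquad m\le(2/F_0)\log K,\qquad m^2/\lambda\le Cme^F\le K^{o(1)} .
\end{equation}

For a constant $\eta\in(0,1)$, let $\HH'$ be the graph on $[N]$ with independent edges of probability
\[
\kappa'(u,v)=\min\bigl\{\tfrac12,\ (m/v)\,g(\max\{u/v,\eta\})\bigr\},\qquad u<v .
\]
Let $\PP'$ denote the model in which each attachment graph is replaced by a copy of $\HH'$. For a pair $e$ of nodes with distinct arrival times, let $\kappa_e$ and $\kappa'_e$ be the values of the kernels at those times, and put
\[
\Lambda_e=1-\kappa'_e+\G_e\,\kappa'_e/\theta .
\]
This is the likelihood ratio of a Bernoulli variable with mean $\theta+(1-\theta)\kappa'_e$ to one with mean $\theta$. Let $E(\ell)$ be the set of pairs with equal labels and at least one late endpoint.

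Finally, let $\mathcal T_\ell$ be the following event. For every family of disjoint sets of nodes, each contained in one community of $\ell$,
\begin{equation}\label{eq:trunc}
\sum_{\substack{e\in E(\ell)\\ e\text{ inside one of the sets}}}\log\Lambda_e\le(1-\delta)\,q\log K+\delta_n'\,n\log K,
\end{equation}
where $q$ is the number of late nodes covered by the family. The sequence $\delta'_n\to0$ is supplied by Lemma~\ref{lem:trunc}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that the estimator is deterministic. Fix $\epsilon>0$. Let $\mathcal S$ be the event that, for some $\sigma$, we have $\hat\ell=\sigma\circ\ell$ on at least $\epsilon n$ late nodes. It suffices to show that $\PP(\mathcal S)\to0$ uniformly over estimators. We will prove that, for every fixed $\eta$ and all large $n$,
\begin{equation}\label{eq:goal}
\PP'(\mathcal S\cap\mathcal T_\ell)\le K^{-\delta\epsilon n/5}.
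\end{equation}
Given this, apply Lemma~\ref{lem:change} with $\rho=\delta\epsilon F_0/20$ to choose $\eta$. That lemma, Lemma~\ref{lem:trunc} and \eqref{eq:sizes} give
\[
\PP(\mathcal S)\le o(1)+e^{\rho mn}\,\PP'(\mathcal S\cap\mathcal T_\ell)\le o(1)+K^{-\delta\epsilon n/10}\to0 .
\]

\textbf{Step 1: reduction to two labellings.}
Condition on $\tau$ and on the early labels. For each late time, $\ell$ is then a uniform bijection from the $K$ nodes with that arrival time to $[K]$, independently over times.

Let $\QQ$ be the law with independent edges under which pairs of early nodes have their $\PP'$-probabilities and all other pairs have probability $\theta$. Given $\ell$, the law of $\G$ under $\PP'$ has density $\Lambda_\ell=\prod_{e\in E(\ell)}\Lambda_e$ with respect to $\QQ$.

Fix $\sigma$ and a set $B$ of $\lceil\epsilon n\rceil$ late nodes. Let $P$ be the conditional $\PP'$-probability that $\mathcal T_\ell$ holds and $\hat\ell=\sigma\circ\ell$ on $B$. Let $\ell'$ be a conditionally independent copy of $\ell$. The Cauchy--Schwarz inequality under $\QQ$ gives
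\begin{align}
P^2&\le\E_\QQ\Bigl[\bigl(\E_\ell\bigl[\Lambda_\ell\,\one_{\mathcal T_\ell}\,\one\{\hat\ell=\sigma\circ\ell\text{ on }B\}\bigr]\bigr)^2\Bigr]\notag\\
&\le\E_{\ell,\ell'}\Bigl[\one\{\ell=\ell'\text{ on }B\}\;\E_\QQ\bigl[\Lambda_\ell\Lambda_{\ell'}\one_{\mathcal T_\ell}\bigr]\Bigr].\label{eq:CS}
\end{align}

\textbf{Step 2: the inner expectation.}
Let $\zeta=\min\{\delta,\epsilon_0\}/2$. The \emph{cells} of $(\ell,\ell')$ are the sets $\{v:\ell(v)=k,\ \ell'(v)=k'\}$. A cell is \emph{large} if it has at least $NK^{-\zeta}$ nodes. Let $q(\ell,\ell')$ be the number of late nodes in large cells. Each cell with $k=k'$ contains $\lfloor xN\rfloor$ early nodes, so it is large. Therefore $q(\ell,\ell')\ge\epsilon n$ whenever $\ell=\ell'$ on $B$.

A factor $\Lambda_e$ occurs twice in $\Lambda_\ell\Lambda_{\ell'}$ exactly when $e\in E(\ell)$ lies inside a cell. We bound one copy of the product over large cells by \eqref{eq:trunc}, and then drop the indicator. The remaining factors are independent under $\QQ$, with $\E_\QQ\Lambda_e=1$ and $\E_\QQ\Lambda_e^2\le1+(\kappa'_e)^2/\theta$.

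Squares now come only from small cells. These contain at most $nNK^{-\zeta}$ pairs, each with $\kappa'_e\le Cm/N$. Their contribution is at most $\exp(CnK^{-\zeta}m^2/\lambda)$, which is $e^{o(n)}$ by \eqref{eq:sizes}. Hence
\begin{equation}\label{eq:inner}
\E_\QQ\bigl[\Lambda_\ell\Lambda_{\ell'}\one_{\mathcal T_\ell}\bigr]\le K^{(1-\delta)q(\ell,\ell')+o(n)} .
\end{equation}

\textbf{Step 3: counting.}
Fix $\ell$. For each $k$ there are at most $K^\zeta$ large cells. The index set of the large cells therefore has at most $(K+1)^{K^{1+\zeta}}=e^{o(n)}$ possible values. There are at most $2^n$ choices for the set of late nodes that they cover.

Given these choices, each covered node must receive one of at most $K^\zeta$ labels under $\ell'$. For $j$ nodes with the same arrival time, this has probability at most
\[
\frac{K^{\zeta j}}{K(K-1)\cdots(K-j+1)}\le(eK^{\zeta-1})^j .
\]
Thus $q(\ell,\ell')=q$ with probability at most $e^{3n}K^{-(1-\zeta)q}$. By \eqref{eq:CS} and \eqref{eq:inner},
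\[
P^2\le\sum_{\epsilon n\le q\le n}K^{-(\delta-\zeta)q+o(n)}\le K^{-\delta\epsilon n/2+o(n)} .
\]
There are at most $2^nK!=K^{o(n)}$ choices of $(B,\sigma)$. Summing over them proves \eqref{eq:goal}.
\end{proof}

\begin{lemma}\label{lem:change}
Let $p$ and $p'$ be the probability mass functions of $\HH$ and $\HH'$. For every $\rho>0$ there is $\eta\in(0,1)$ such that, very likely, $p(\HH)\le e^{\rho mN}p'(\HH)$.
\end{lemma}

\begin{proof}
We work on the events of Lemmas~\ref{lem:heavy} and~\ref{lem:lln}. Put $D=\sum_{v=m+2}^N(m\log(m/v)-m)$.

The parents of $v$ can be drawn in $m!$ orders, and $\log m!=m\log m-m+o(m)$. For $v>\sqrt N$, the total weight available to each draw is $(1-o(1))v$ by Lemma~\ref{lem:heavy}. For smaller $v$ it is at least $1-\gamma$, and replacing it by $v$ costs $O(m\sqrt N\log N)$ in total. Therefore
\[
\log p(\HH)\le D+\Sigma+o(mN),\qquad \Sigma=\sum_{v\ge m+2}\ \sum_{u\text{ parent of }v}\log w_{v-1}(u).
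\]

If $\gamma=0$, then $\Sigma=0=\int g\log g$. Suppose that $\gamma>0$. Each time $u$ is drawn, its weight increases by $\gamma/m$. Comparing a sum with an integral gives
\[
\Sigma\le\frac m\gamma\sum_{u\le N}\Psi(w_N(u)),\qquad\Psi(w)=\int_{1-\gamma}^w\log y\,dy .
\]
By Lemma~\ref{lem:heavy}, the $s$-th largest weight is at most $4(N/s)^{1-\beta}$ for $s\ge L$. The $L$ largest weights contribute $O(w_N^*(L)\log N)=o(N)$ to the last sum. Its terms are thus uniformly integrable, and Lemma~\ref{lem:lln}(a) gives
\[
\frac1N\sum_{u\le N}\Psi(w_N(u))=\int\Psi(g)+o(1).
\]
Direct integration gives $\int\Psi(g)=\gamma\log(1-\gamma)+\gamma^2/(1-\gamma)=\gamma\int g\log g$. In both cases,
\[
\log p(\HH)\le D+mN\int g\log g+o(mN).
\]

Write $g_\eta(z)=g(\max\{z,\eta\})$. For $v>\sqrt N$ we have $\kappa'(u,v)=(m/v)g_\eta(u/v)=o(1)$ and $\sum_{u<v}\kappa'(u,v)\le m$. The absent edges from $v$ to earlier nodes therefore contribute at least $-(1+o(1))m$ to $\log p'(\HH)$. The nodes $v\le\sqrt N$ contribute $O(m\sqrt N\log N)$. Hence
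\[
\log p'(\HH)\ge D+\sum_{u<v}\HH_{uv}\log g_\eta(u/v)-o(mN)\ge D+mN\int g\log g_\eta-o(mN),
\]
where the last step uses Lemma~\ref{lem:lln}(b). It remains to note that $\int g\log(g/g_\eta)=\gamma\eta^{1-\gamma}/(1-\gamma)$, which is less than $\rho$ for small $\eta$.
\end{proof}

\begin{lemma}\label{lem:trunc}
For each fixed $\eta$ there is a sequence $\delta'_n\to0$ such that $\PP(\mathcal T_\ell)\to1$.
\end{lemma}

\begin{proof}
Work in one community, and let all sums run over its pairs $e=\{u,v\}$ with $u<v$ and $v>xN$. Put $y_e=\log(1+\kappa'_e/\theta)+\kappa'_e$. Then $0\le y_e\le CF$ and
\[
\log\Lambda_e\le(\HH_e+\R_e)\,y_e-\kappa'_e .
\]
Very likely, for every $\chi\in\{-1,0,1\}^N$,
\begin{equation}\label{eq:signs}
\Bigl|\sum_e(\HH_e-\kappa_e+\R_e-\theta)\,y_e\,\chi_u\chi_v\Bigr|=o(mNF).
\end{equation}
For the part involving $\HH$, this is Lemma~\ref{lem:lln}(b). The part involving $\R$ has variance $O(mNF^2)$. By Bernstein's inequality, it exceeds $m^{3/4}NF$ in absolute value with probability at most $2e^{-c\sqrt mN}$, which allows a union bound over $\chi$.

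Given a family of disjoint sets, give each set an independent uniform sign, and let $\chi$ vanish outside the sets. Then $\E\chi_u\chi_v$ is the indicator that $e$ lies inside one of the sets. Average \eqref{eq:signs} over the signs, and use $\sum_e(\kappa_e+\theta)\kappa'_e=o(mN)$. This gives
\begin{align*}
\sum_{e\text{ inside}}\log\Lambda_e
&\le\sum_{e\text{ inside}}\bigl[(\theta+\kappa_e)\log(1+\kappa'_e/\theta)-\kappa'_e\bigr]+o(mNF)\\
&\le\sum_{e\text{ inside}}\theta\,h(\kappa_e/\theta)+o(N\log K).
\end{align*}
The second line holds because the bracket is largest when $\kappa'_e=\kappa_e$, and by \eqref{eq:sizes}. Since $g$ is nonincreasing, every late $v$ satisfies
\[
\sum_{u<v}\theta\,h\bigl(\kappa(u,v)/\theta\bigr)\le I(v/N)\le I(x)\le(1-\delta)\log K .
\]
Summing over the covered late nodes and over the communities gives \eqref{eq:trunc}.
\end{proof}

\section{Proofs for Section~\ref{sec:theory}}\label{sec:pfupper}

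For a list associated with a community, let $S(t)$ be the set of its first $t$ entries. Put
\[
\err(t)=|S(t)\setminus[t]|=|[t]\setminus S(t)|,
\]
where $[t]$ denotes the first $t$ arrivals of that community. The \emph{internal anchor} of community $k$ is the first list kept when Algorithm~\ref{alg:one} is run on the subgraph of $\G$ induced by $V^k$.

\subsection{Proof of Theorem~\ref{thm:upper}}

Take $r$ from Lemma~\ref{lem:anchor} below. With probability $1-o(1)$, the anchors are then exactly the $K$ internal anchors. A node with $\tau(v)\le T$ can be mislabelled only if it is missing from its own list or belongs to another one. The number of such nodes is at most twice the sum of $\err(T)$ over the $K$ lists, and $\err(T)\le N$.

It therefore suffices to fix $k$, run Algorithm~\ref{alg:two} from the internal anchor of $V^k$, and prove that $\err(T)=o(N)$ with probability $1-o(1)$. Call the nodes of $V^k$ \emph{native} and all others \emph{foreign}. Let $t_0<\dots<t_J=T$ be the successive lengths of the list, so that round $j$ extends it from $t_j$ to $t_{j+1}$.

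\medskip
\textbf{Step 1: constants.}
Put $\omega=\delta/24$ and $U=m\int gf$. By \eqref{eq:F}, we have $mF\le U\le mF+m/(1-\gamma)$. Again by \eqref{eq:F}, we can choose $\eta=\eta(\alpha,C_0,x,\delta)$ such that $(1+2\eta)x\le1$ and
\begin{equation}\label{eq:eta}
m\int_0^\eta g\log(1+mg/\mu)+\eta m+2\eta U\le\tfrac12\,\omega mF .
\end{equation}
The function $f$ is nonincreasing, and $F\le f\le f(0)\le CF$. Also $f(z)-f(z')\le\log(z'/z)$ for $0<z\le z'$.

Fix $c_1>0$ with $c_1\le\omega F/f(0)$ for all $n$, and an integer $M$ with $4M^{-\beta}<c_1/2$.

\medskip
\textbf{Step 2: exposing the noise.}
Condition on $(\ell,\tau)$, on all signal edges, and on the noise inside $V^k$. With probability $1-o(1)$, the outcome has the following properties. The first estimate of Lemma~\ref{lem:mix} holds in every community, the second holds in $V^k$, and the internal anchor exists and satisfies \eqref{eq:anchor}. Fix such an outcome.

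Let $(\xi_{iv})$ and $(\xi'_{iv})$ be independent arrays of independent Bernoulli$(\theta)$ variables. When a node $s_i$ enters the list, we reveal its unexposed noise edges to the nodes not yet listed. For foreign $v$, set $\R_{s_iv}=\xi_{iv}$. If $s_i$ is the $q$-th foreign entry and $v$ is native, set $\R_{s_iv}=\xi'_{qv}$.

Each pair is exposed at most once, and each entry is determined by what has been revealed before it. The list therefore has the correct law. By \eqref{eq:exp} with $y_i=1$, with probability $1-o(1)$,
\begin{equation}\label{eq:cross}
\sum_{i\le q}\ \sum_{v\text{ native}}\xi'_{iv}\le2\lambda q+2\log n\qquad\text{for all }q\le N .
\end{equation}

\medskip
\textbf{Step 3: false alarms.}
Say that a foreign node $v$ is a \emph{false alarm} in round $j$ if
\[
Z_j(v):=\sum_{i\le t_j}f(i/t_j)(\xi_{iv}-\theta)\ \ge\ U':=U-2\omega mF .
\]
This definition does not depend on the choices made by the algorithm. Note that $U'\ge mF/2$.

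Write $t=t_j$ and $p=1+\log(T/t)/(f(0)+2)$. For $0\le y\le f(0)$, the identity $e^y-1-y=y^2\int(1-z)e^{zy}dz$ gives
\[
e^{py}-1-py\le p^2e^{(p-1)y}(e^y-1-y)\le(T/t)(e^y-1-y).
\]
Since $f$ is nonincreasing and $\theta T\le\mu$, it follows that
\[
\log\E e^{pZ_j(v)}\le\theta t\int(e^{pf}-1-pf)\le\mu\int(e^f-1-f).
\]
Moreover,
\[
U-\mu\int(e^f-1-f)=\int\bigl[(mg+\mu)f-\mu(e^f-1)\bigr].
\]
The last integrand equals $\mu h(mg/\mu)$ on $[\eta,1]$ and is nonnegative on $(0,\eta)$. By \eqref{eq:eta} and $h(y)\le y\log(1+y)$, the integral is at least $I(x)-\omega mF$. Using \eqref{eq:F}, we obtain
\[
U'-\mu\int(e^f-1-f)\ge(1-6\omega)I(x)\ge(1+\delta/2)\log K .
\]
Also $(p-1)U'\ge c_2m\log(T/t)$ for a constant $c_2>0$. By Markov's inequality, the number $\nu_j$ of false alarms in round $j$ satisfies
\[
\E\nu_j\le NK^{-\delta/2}(t_j/T)^{c_2m}.
\]

Put $D_j=\nu_j+L'\min\{\nu_j,K\}$. The bound $\min\{\nu,K\}\le\nu^{1-\delta/4}K^{\delta/4}$ and Jensen's inequality give
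\[
\E D_j\le\bigl(NK^{-\delta/2}+L'N^{1-\delta/4}\bigr)(t_j/T)^{c_2m/2}=o(N)\,(t_j/T)^{c_2m/2}.
\]
Define
\[
\Xi=\sum_{j<J}(M+1)^{J-1-j}D_j/t_j .
\]
We have $t_j/T\le(1+\eta/2)^{-(J-1-j)}$ and $m\to\infty$. Summing a geometric series shows that $\E\Xi=o(1)$. Thus $\Xi=o(1)$ with probability $1-o(1)$.

We now assume this bound and \eqref{eq:cross}. The rest of the proof is deterministic.

\medskip
\textbf{Step 4: the induction.}
Let $W_j$ be the set of foreign nodes in $S(t_j)$, and define
\[
\Phi_j=|W_j|+L'\cdot\#\{\text{communities that meet }W_j\}.
\]
Thus $\Phi_0=0$. We prove by induction on $j<J$ that
\begin{equation}\label{eq:ind}
\Phi_{j+1}\le(M+1)\Phi_j+D_j,\qquad\err(t_{j+1})\le\err(t_j)+o(t_j).
\end{equation}
Suppose that \eqref{eq:ind} holds for all rounds before $j$. Iterating it, and using \eqref{eq:anchor} and the geometric growth of the lengths, we get
\begin{equation}\label{eq:hyp}
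|W_j|\le\Xi\,t_j,\qquad\err(t_i)\le c_3t_i\quad(0\le i\le j).
\end{equation}
Here $c_3\in(0,\eta/2)$ is a small constant chosen in Step~5. Steps 5--7 use the induction hypothesis only through \eqref{eq:hyp}. The $o(\cdot)$ term in \eqref{eq:ind} is therefore uniform over rounds. Write $t=t_j$ and $t'=t_{j+1}$.

\medskip
\textbf{Step 5: the scores of native nodes.}
For a native node $u$, let $\varphi(u)=f(i/t)$ if $u=s_i$ with $i\le t$, and let $\varphi(u)=0$ otherwise. Put
\[
\bar X(v)=\sum_u\varphi(u)\kappa(u,v),\qquad\Gamma=\frac mt\sum_{u\le t}\varphi(u)g(u/t).
\]
The function $\bar X$ is nonincreasing in the real variable $v$. For $v\ge t$, the terms with $u\le t$ sum to $(t/v)^{1-\gamma}\Gamma$, so
\begin{equation}\label{eq:shape}
\bar X(v)-(t/v)^{1-\gamma}\Gamma\quad\text{is nonnegative and nonincreasing on }[t,\infty).
\end{equation}

Let $B$ be any set of at most $t$ unlisted native nodes. Apply Lemma~\ref{lem:mix} to $B$ and each level set $\{\varphi>y\}$, and integrate over $y\in[0,f(0)]$. Use \eqref{eq:cross} for the foreign entries. This gives
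\[
\Bigl|\sum_{v\in B}\bigl(X(v)-\bar X(v)\bigr)\Bigr|\le f(0)\bigl(\delta_nmt+3\lambda|W_j|+2\log n\bigr)\le\rho_n^2\,mFt
\]
for a deterministic sequence $\rho_n\to0$. Call an unlisted native node \emph{regular} if $|X(v)-\bar X(v)|\le\rho_nmF$. Treating the two signs separately, we see that at most $2\rho_nt$ unlisted native nodes are not regular.

Next we bound $\Gamma$ from below. Extend the sequence of lengths backwards by $t_{i-1}=\lceil t_i/(1+\eta)\rceil$ for $i\le0$, until it falls below $\eta t_0$. By \eqref{eq:anchor}, we have $\err(t_i)\le c_3t_i$ at these points as well.

For $u\in(\eta t,t]$, let $t_i$ be the first length that is at least $u$. Then $t_i\le(1+\eta)u$, and only boundedly many indices $i$ arise. So all but $Cc_3t$ of these nodes $u$ belong to the corresponding $S(t_i)$. Each of them has $\varphi(u)\ge f(u/t)-\eta$. Therefore
\[
\Gamma\ge U-m\int_0^\eta gf-\eta m-Cc_3mF-o(mF).
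\]
For small enough $c_3$, this and \eqref{eq:eta} give
\begin{equation}\label{eq:Gamma}
\Gamma/(1+2\eta)\ge U-\tfrac34\,\omega mF\ge mF/2 .
\end{equation}

\medskip
\textbf{Step 6: the spread of foreign nodes.}
The interval $(t,(1+2\eta)t]$ contains at least $2\eta t-1-c_3t-2\rho_nt\ge t'-t$ regular nodes. By \eqref{eq:shape} and \eqref{eq:Gamma}, each has score at least $U-\omega mF$. Every node appended in this round therefore has at least that score.

A foreign node $v$ has score at most $Z_j(v)$ plus $f(0)$ times its number of signal neighbours in $W_j$. If it is appended, it is thus either a false alarm or has at least $c_1m$ signal neighbours in $W_j$.

Consider a community that meets $W_j$ in a nonempty set $A$, and put $s=|A|+L'$. Suppose it contains a set $B$ of $Ms$ nodes, each with at least $c_1m$ signal neighbours in $A$. Lemma~\ref{lem:mix}, the monotonicity of $\kappa$ and \eqref{eq:kappa} give
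\[
c_1mMs\le\kappa([s],[Ms])+\delta_nmMs\le(4M^{-\beta}+\delta_n)\,mMs,
\]
which contradicts the choice of $M$.

Hence at most $M\Phi_j$ foreign nodes other than false alarms are appended, all from communities already met. The false alarms add at most $\nu_j$ nodes and at most $\min\{\nu_j,K\}$ communities. This proves the first part of \eqref{eq:ind}. In particular, $|W_{j+1}|\le\Xi t'=o(t)$.

\medskip
\textbf{Step 7: the order of native nodes.}
By \eqref{eq:shape} and \eqref{eq:Gamma},
\[
\bar X(t')-\bar X\bigl((1+\sqrt{\rho_n})t'\bigr)\ge c\sqrt{\rho_n}\,mF>2\rho_nmF .
\]
Every regular node in $[t']$ therefore has a higher score than every regular node later than $(1+\sqrt{\rho_n})t'$.

If some regular node of the second kind is appended, then so are all those of the first kind, and $\err(t')\le2\rho_nt$. Otherwise, each new entry outside $[t']$ is foreign, is not regular, or lies in $(t',(1+\sqrt{\rho_n})t']$. In that case
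\[
\err(t')\le\err(t)+|W_{j+1}|+2\rho_nt+\sqrt{\rho_n}\,t' .
\]
Both cases give the second part of \eqref{eq:ind}. Summing over all rounds gives $\err(T)=o(N)$, which completes the proof. \qed

\begin{lemma}\label{lem:anchor}
There is $r=r(\alpha,\epsilon_0)$ such that the following holds with probability $1-o(1)$. Every community has an internal anchor, Algorithm~\ref{alg:one} returns exactly these $K$ lists, and each of them satisfies
\begin{equation}\label{eq:anchor}
\err(t)=o(t)\qquad\text{uniformly for }N^{1/3}\le t\le t_0 .
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Cliques stay inside communities.}
Condition on $(\ell,\tau)$ and the signal edges. Order a set of $r$ nodes by decreasing arrival time, and call a member \emph{free} if it is not a parent of a preceding member. At most $2^r(rm)^rn^q=n^{q+o(1)}$ sets have $q$ free members.

No signal edge joins two free members. If the set meets two communities, then at least $r-1$ of its pairs join different communities. As $\theta\le n^{-\epsilon_0/2}$, the expected number of $r$-cliques that meet two communities is at most
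\[
\sum_{q=1}^rn^{\,q-\frac{\epsilon_0}2\max\{\binom q2,\,r-1\}+o(1)} .
\]
The terms with $q\ge1+8/\epsilon_0$ tend to zero, and so do the others when $r$ is large. Thus, with probability $1-o(1)$, every $r$-clique lies in one community. Its common neighbours then lie in that community too.

\textbf{Lists stay inside communities.}
For an $r$-clique in $V^k$, run steps 1 and 2 of Algorithm~\ref{alg:one} on the subgraph induced by $V^k$. If the list survives step 1, it ends with at most $t_0$ entries, and it is independent of the edges leaving $V^k$. The probability that some outside node has $m$ neighbours in one of these lists, for any $k$, is at most $n^{r+1}(\theta t_0)^m\to0$. Outside this event, each run on $\G$ coincides with the internal run.

\textbf{Every community completes a list.}
Consider the clique $[r]$ in one community, and a node $v>N^{1/4}$. By Lemma~\ref{lem:heavy}, each draw of $v$ hits $[r]$ with conditional probability at most $N^{-\beta/4+o(1)}$. Apply \eqref{eq:exp} with $y_i=(\beta/8)\log N$ and $z=3\log n$. Very likely, every such $v$ has at most $32/(\beta\epsilon_0)$ parents in $[r]$, which is less than $r/2$ for large $r$. The probability that some $v$ has at least $r/2$ noise neighbours in $[r]$ is at most $N2^r\theta^{r/2}$, which is $o(1/n)$ for large $r$.

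The list started from $[r]$ therefore survives step 1, and it contains $[m+1]$. It is completed in step 2, because the earliest unlisted node always has its $m$ parents in the list.

\textbf{Every completed list satisfies \eqref{eq:anchor}.}
Write $S=S(t)=\{v_1<\dots<v_t\}$ and $q=\err(t)$. By construction, $\G(S,S)\ge2m(t-N^{1/4})$. Since $\theta t^2=o(mt)$, Lemma~\ref{lem:mix} and \eqref{eq:kappa} give
\[
2mt-o(mt)\le\kappa(S,S)\le2m\sum_{i\le t}(i/v_i)^{1-\gamma}.
\]
We always have $v_i\ge i$, and the last $q$ members have $v_i\ge i+q$. Hence $q\,[1-(t/(t+q))^{1-\gamma}]=o(t)$, so $q=o(t)$.

In particular, any two completed lists in the same community intersect. Step 3 thus keeps exactly the first completed list of each community.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The hypotheses imply Assumptions~\ref{as:size} and~\ref{as:noise}. By dominated convergence, $I(x)/\log K$ tends to $bx\int h(ag/(bx))$, which is continuous and strictly decreasing in $x$.

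For $x^*<x<1$, Theorem~\ref{thm:lower} gives $\inf_{\hat\ell}\mathcal R(\hat\ell)\ge1-x-o(1)$. For $0<x<x^*$, Theorem~\ref{thm:upper} gives $\mathcal R(\hat\ell)\le1-x+o(1)$ for the algorithm. Letting $x\to x^*$ proves the limit. A diagonal choice of $x_n\uparrow x^*$, with the corresponding $\eta_n$, attains it. The integer $r$ does not depend on $x$, so the running time remains polynomial.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Here $\lambda=mK^{-\rho/m}\le m$, so Assumption~\ref{as:noise} holds. For each fixed $x$, formula \eqref{eq:I} gives
\[
I(x)=m\log(m/\lambda)+O(m)=(\rho+o(1))\log K .
\]
If $\rho>1$, apply Theorem~\ref{thm:upper} and let $x\uparrow1$ slowly. If $\rho<1$, apply Theorem~\ref{thm:lower} and let $x\downarrow0$.
\end{proof}

\section{Technical Lemmas}\label{sec:tech}

This section concerns a single community. Let $\xi_i$ be a finite sequence of indicators, with conditional probabilities $p_i$ given the past, and let $y_i\ge0$ be deterministic. The usual exponential supermartingale gives
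\begin{equation}\label{eq:exp}
\PP\Bigl(\sum_iy_i\xi_i\ge\sum_ip_i(e^{y_i}-1)+z\Bigr)\le e^{-z}.
\end{equation}

\begin{lemma}\label{lem:heavy}
Very likely, $w_t^*(s)\le4t(s/t)^\beta$ for all $L\le s\le t\le N$. On this event, for $s\ge L$, each draw of a node $v$ hits any given set of at most $s$ nodes with conditional probability at most $5(s/v)^\beta$.
\end{lemma}

\begin{proof}
Let $|A|\le s$ and $i\ge s\ge L$. Suppose node $i+1$ has already drawn the set $B$. Its next draw hits $A$ with probability
\begin{equation}\label{eq:hit}
\frac{w_i(A\setminus B)}{w_i([i])-w_i(B)}\le\frac{w_i(A\cup B)}{w_i([i])}\le\frac{(1+m/s)\,w_i^*(s)}{i-\gamma(m+1)}=(1+o(1))\frac{w^*_i(s)}i .
\end{equation}

For $A\subset[t]$ of size $s$, let $D(A)$ count the draws of the nodes $s+1,\dots,t$ that hit $A$. Then $w_t(A)\le s+\gamma D(A)/m$. Apply \eqref{eq:exp} with a constant $y_i=y$ and with $z=s(2+\log(t/s))$. A union bound over $A$, $s$ and $t$ shows that, very likely,
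\[
w_t^*(s)\le s+(1+o(1))\,\gamma\,\frac{e^y-1}y\sum_{i=s}^{t-1}\frac{w_i^*(s)}i+\frac{s(2+\log(t/s))}{ym}.
\]
Since $w_i^*(s)\ge(1-\gamma)s$, the sum is at least $(1-\gamma)s\log(t/s)$. Also $\gamma<1-\beta$ and $m\to\infty$. For a small fixed $y$, we therefore get
\[
w_t^*(s)\le2s+(1-\beta)\sum_{i=s}^{t-1}\frac{w_i^*(s)}i .
\]
Gronwall's inequality gives $w_t^*(s)\le2s\prod_{i=s}^{t-1}(1+(1-\beta)/i)\le4s(t/s)^{1-\beta}$. The second claim follows from \eqref{eq:hit} when $v>s$, and it is trivial otherwise.
\end{proof}

\begin{lemma}\label{lem:lln}
Put $\epsilon_t=m^{-1/2}+(L/t)^\beta$ for $t\ge1$. For each $t$, let $\mathcal F_t$ be a deterministic family of at most $4^t$ functions from $[t]^2$ to $[-1,1]$. Very likely, for all $L\le t\le N$:
\begin{enumerate}
\item[(a)] $\sum_{u\le t}|w_t(u)-g(u/t)|\le Ct\epsilon_t$;
\item[(b)] $\bigl|\sum_{u<v\le t}(\HH_{uv}-\kappa(u,v))\psi(u,v)\bigr|\le Cmt\epsilon_t$ for every $\psi\in\mathcal F_t$.
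\end{enumerate}
\end{lemma}

\begin{proof}
(a) At most $mt$ draws are made by time $t$. By Azuma's inequality, the number that hit a given $A\subset[t]$ is within $3t\sqrt m$ of the sum of their conditional probabilities, except with probability $2e^{-9t/2}$. Very likely, this holds for all $t\ge L$ and all $A$.

On the event of Lemma~\ref{lem:heavy}, for $i\ge L$, the nodes already drawn by node $i+1$ carry a fraction $O((L/i)^\beta)$ of the weight. Each of its draws thus hits $A$ with conditional probability $w_i(A)/i+O((L/i)^\beta)$. Therefore
\[
w_t(A)=(1-\gamma)|A|+\gamma\sum_{i=L}^{t-1}\frac{w_i(A)}i+O(t\epsilon_t).
\]
The quantities $\bar w_t(A)=\sum_{u\in A\cap[t]}g(u/t)$ satisfy the same relation. Indeed,
\[
g(u/t)=1-\gamma+\gamma\int_u^tg(u/s)\,\frac{ds}s,
\]
replacing the integral by a sum costs $O(1/u)$, and the terms with $i<L$ total at most $L$.

Hence $\Delta_t=\max_A|w_t(A)-\bar w_t(A)|$ satisfies
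\[
\Delta_t\le\gamma\sum_{i=L}^{t-1}\Delta_i/i+Ct\epsilon_t .
\]
We have $\sum_{i<t}\epsilon_i\le t\epsilon_t/(1-\beta)$ and $\gamma<1-\beta$. Induction now gives $\Delta_t=O(t\epsilon_t)$, which proves (a).

(b) By (a) and the estimate for a single draw above, each draw of a node $v>L$ has a conditional law within $\ell^1$-distance $C\epsilon_v$ of $(\kappa(u,v)/m)_{u<v}$. The nodes $v\le L$ contribute $O(mL)$ to the sum in (b). That sum thus differs by $O(mt\epsilon_t)$ from a martingale with at most $mt$ increments, each bounded by $2$. The martingale exceeds $5t\sqrt m$ in absolute value with probability at most $2e^{-25t/8}$. A union bound over $\psi$ and $t$ finishes the proof.
\end{proof}

The last lemma applies to sets whose members may have arbitrary arrival times. This is needed because the lists are chosen adaptively and may contain very late nodes.

\begin{lemma}\label{lem:mix}
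There is a sequence $\delta_n\to0$ such that, very likely, for all $L'\le t\le N$ and all $A,B\subset[N]$ of size at most $t$,
\[
|\HH(A,B)-\kappa(A,B)|\le\delta_nmt,\qquad\bigl|\G(A,B)-\theta|A||B|-\kappa(A,B)\bigr|\le\delta_nmt .
\]
\end{lemma}

\begin{proof}
\textbf{Signal.}
Choose integers $M_n\to\infty$ with $M_n\epsilon_{L'}\to0$. Apply Lemma~\ref{lem:lln}(b) at time $\min\{M_nt,N\}$ to the functions $\frac12(\one_A(u)\one_B(v)+\one_B(u)\one_A(v))$. The pairs with both endpoints at most $M_nt$ then contribute $o(mt)$ to $\HH(A,B)-\kappa(A,B)$. The diagonal of $\kappa$ contributes $O(m\log N)=o(mt)$. By \eqref{eq:kappa}, the remaining pairs have $\kappa$-mass at most $2mtM_n^{\gamma-1}=o(mt)$.

By symmetry between $A$ and $B$, it remains to show that $\HH$ has $o(mt)$ edges $u<v$ with $u\in A$, $v\in B$ and $v>M_nt$.

Put $y_v=\log(1+v/t)$. For sets $A'\subset[N]$ and $B'\subset(M_nt,N]$ of size at most $t$, let $Y(A',B')$ be the sum of $y_v$ over the edges $u<v$ of $\HH$ with $u\in A'$ and $v\in B'$. Apply \eqref{eq:exp} to the draws of the nodes $v\in B'$, with weights $\beta y_v/2$. On the event of Lemma~\ref{lem:heavy}, the sum involving conditional probabilities is at most
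\[
\sum_{v\in B'}5m(t/v)^\beta(2v/t)^{\beta/2}\le10mtM_n^{-\beta/2}.
\]
Moreover,
\[
\sum_{A'\subset[N]}\exp\Bigl(-2\sum_{u\in A'}y_u\Bigr)=\prod_{u\le N}\bigl(1+(1+u/t)^{-2}\bigr)\le e^t .
\]
A weighted union bound, which fails with probability at most $e^{-t}$ for each $t$, shows that very likely all such $t,A',B'$ satisfy
\begin{equation}\label{eq:Y}
\frac\beta2\,Y(A',B')\le10mtM_n^{-\beta/2}+3t+2\sum_{u\in A'}y_u+2\sum_{v\in B'}y_v .
\end{equation}

View the edges to be counted as a bipartite graph on disjoint copies of $A$ and $B$. Repeatedly delete vertices of degree less than $16/\beta$. This removes at most $32t/\beta$ edges. Let $A'$ and $B'$ be the sets that remain.

Since $y_u\le y_v$ on every edge, each of the last two sums in \eqref{eq:Y} is at most $\beta Y(A',B')/16$. Those terms can be absorbed into the left side, giving $Y(A',B')=o(mt)$. Each remaining edge has $y_v\ge1$, so there are $o(mt)$ of them. This proves the first estimate.

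\textbf{Noise.}
Splitting the pairs into $u<v$ and $u>v$ expresses $\R(A,B)$ as a sum of two binomial variables. Each has mean at most $\theta t^2\le C_0mt^2/N$, and their total mean is within $\theta t$ of $\theta|A||B|$. By Bennett's inequality, each deviates from its mean by more than $m^{3/4}t$ with probability at most
\[
2\exp\Bigl(-\frac{m^{3/4}t}2\log\Bigl(1+\frac{N}{C_0m^{1/4}t}\Bigr)\Bigr)\le2\exp\bigl(-c\sqrt m\,t\log(eN/t)\bigr).
\]
There are at most $(eN/t)^{2t}$ pairs $(A,B)$. So, very likely, $\R(A,B)=\theta|A||B|+o(mt)$ for all of them.

Finally, $m\theta\le N^{-1+o(1)}$. Very likely, each node therefore has at most a constant number of edges to its parents that also belong to $\R$. Hence $\G(A,B)=\HH(A,B)+\R(A,B)-O(t)$, and the second estimate follows.
\end{proof}

\end{document}
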